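# A Square-Root Law for Adversary-Robust Learning from Fixed Direction Dictionaries

Claude

*Autonomous unpublished manuscript*

## Abstract

FAR-SIGN (Paul et al., 2026) minimizes a function on $\mathbb R^d$ using $N$ asynchronous workers, $q$ of which may be adversarial. Each worker reports derivatives along $m$ fixed directions. We determine how small $m$ can be when both the directions and the nonlinearity applied to each worker's reports are chosen freely. If $N=o(d)$ and $N-2q\gg\sqrt N$, the answer is
$$m=(1+o(1))\,\frac{Nd}{(N-2q)^2}.$$
In terms of the rate $R=d/(Nm)$, the best tolerable fraction of adversaries tends to $(1-\sqrt R)/2$, although the reports can identify the gradient up to the fraction $(1-R)/2$. A normalized variant of FAR-SIGN attains the limit, and FAR-SIGN itself needs at most $\pi/2+o(1)$ times as many directions. We also find the optimal descent margin at every rate, and the optimal $m$ up to absolute constants for all $N,d,q$. The lower bound follows from a new inequality for arbitrary families of low-rank seminorms.

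## 1 Introduction

A server that learns from untrusted workers must limit the effect of any small coalition. The usual remedy is to compare full gradient estimates from several workers before moving, either in rounds [3] or through buffers [17]. FAR-SIGN [13] avoids this comparison. It averages each worker's reports along a fixed dictionary of directions and takes a signed step whenever a report arrives. Its robustness comes from a condition on the dictionaries, which originates in secure estimation [6] and was brought to online learning in [7].

The dictionary size $m$ is the price of this design, since it is both the number of quantities a worker must be able to measure and the number of averages the server keeps per worker. Two examples are given in [13]: identity dictionaries, which have $m=d$ and tolerate any minority, and a four-worker system in the plane with $m=1$. This leaves open what is possible in between, and whether a better nonlinearity than the sign would help.

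Earlier results on such conditions are of two kinds.

* **Thresholds for random designs.** Dwork, McSherry and Talwar [5] treat Gaussian matrices with $m=1$. Stojnic, Parvaresh and Hassibi [16] and Stojnic [15] treat Gaussian matrices with Euclidean block norms. The large-block limit in [15] is, in our notation, the achievable fraction $(1-\sqrt R)/2$. These results do not exclude better designs or better norms.
* **Necessary conditions for all designs.** Any $N-2q$ dictionaries must span $\mathbb R^d$ [6], which gives the *counting bound* $m\ge d/(N-2q)$. Packing arguments improve on this for short blocks and few adversaries [10, 1]. For long blocks, however, the leading term in [1] is about $0.18\,qm\le Nm-d$, which is weaker than counting.

To our knowledge, no earlier converse closes the gap between $(1-\sqrt R)/2$ and $(1-R)/2$. Table 1 summarizes the position.

**Table 1.** Tolerable fraction of adversaries as $N,m\to\infty$ with $d/(Nm)\to R$.

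| Result | Dictionaries | Block norms | Fraction |
|---|---|---|---|
| Counting bound [6] | all | all | at most $(1-R)/2$ |
| Stojnic [15], for static decoding | Gaussian | $\ell_2$ | at least $(1-\sqrt R)/2$ |
| Theorem 2.4 | Gaussian | $\ell_1$ (FAR-SIGN) | at least $(1-\sqrt{\pi R/2})/2$ |
| **Theorem 2.2** | **all** | **all** | **at most $(1-\sqrt R)/2$** |

Our **main contributions** are the following.

1. **A sharp lower bound for every design.** For any dictionaries and nonlinearities, some coalition containing a fraction $\rho$ of the workers controls, in some direction, a share of the drift that is asymptotically at least $\min\{1,\rho+\sqrt{\rho(1-\rho)R/(1-R)}\}$. This is the main new result.
2. **Divergence beyond the threshold.** Once that share exceeds $1/2$, a single attack sends the iterates to infinity for every objective.
3. **The optimal dictionary size.** We obtain its exact asymptotics when $N=o(d)$ and $N-2q\gg\sqrt N$. For all parameters, we show that it has order $\min\{d,\,N(N+d)/(N-2q)^2\}$.

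## 2 Problem Setup, Directional Rules, and Main Results

### 2.1 Problem Setup

We use the model of [13]. Worker $w\in[N]$ has a dictionary $A^{(w)}=[a_1^{(w)}\cdots a_m^{(w)}]\in\mathbb R^{d\times m}$. At time $n$, a pair $(l_n,i_n)$ is drawn uniformly from $[N]\times[m]$, independently of the history $\mathcal F_n$, and worker $l_n$ reports a number $Y_n$. An unknown set of at most $q$ workers may report anything. Logarithms are natural.

**Assumption 1 (Objective).** The function $f$ is $C^2$ and coercive, and $\nabla f$ is Lipschitz.

**Assumption 2 (Honest feedback).** An honest report is $Y_n=\langle a_{i_n}^{(l_n)},\nabla f(x_n)+\zeta_n\rangle$. Given $\mathcal F_n$ and $(l_n,i_n)$, the noise $\zeta_n$ has mean zero and second moment at most a constant $\sigma^2$.

**Assumption 3 (Stepsizes).** The deterministic stepsizes $\alpha_n>0$ and $\beta_n\in(0,1]$ satisfy
$$\sum_n\alpha_n=\sum_n\beta_n=\infty,\qquad \frac{\alpha_n}{\beta_n}\to0,\qquad \sum_n\Big(\alpha_n^2+\beta_n^2+\frac{\alpha_n^2}{\beta_n}\Big)<\infty .$$

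### 2.2 Directional Rules

The server keeps a table $y_n^{(w)}\in\mathbb R^m$ for each worker, initially zero. With $(l,i)=(l_n,i_n)$, it sets
$$x_{n+1}=x_n+\alpha_n\,\varphi_{l,i}\big(y_n^{(l)}\big),\qquad y_{n+1}^{(l)}(i)=(1-\beta_n)\,y_n^{(l)}(i)+\beta_nY_n,$$
and leaves the other table entries unchanged.

A **directional rule of size $m$** consists of the dictionaries and of bounded Borel maps $\varphi_{w,i}:\mathbb R^m\to W_w$, where each $W_w\subseteq\mathbb R^d$ is a subspace of dimension at most $m$. Two examples are
$$\text{the sign rule (FAR-SIGN):}\quad \varphi_{w,i}(y)=-a_i^{(w)}\operatorname{sign}(y(i)),$$
$$\text{the normalized rule:}\quad \varphi_{w,i}(y)=-a_i^{(w)}\,y(i)/\|y\|_2,\qquad \varphi_{w,i}(0)=0 .$$
The class also allows clipping, quantization, worker-dependent weights and fixed preconditioning.

A rule **tolerates $q$ adversaries** if $x_n$ converges almost surely to the set $\{\nabla f=0\}$, for every starting point, every objective and noise satisfying Assumptions 1 and 2, and every strategy of at most $q$ adversaries.

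**Influence of a coalition.** Put $\Phi_w=\sum_i\varphi_{w,i}$ and
$$p_w(x)=\tfrac12\sup_{y,y'}\,\langle x,\Phi_w(y)-\Phi_w(y')\rangle .$$
This seminorm measures how much worker $w$ can change the drift in direction $x$. It vanishes on $W_w^\perp$, so its *rank*, meaning the codimension of its kernel, is at most $m$. It equals $\|A^{(w)\top}x\|_1$ for the sign rule and $\|A^{(w)\top}x\|_2$ for the normalized rule. Define
$$P=\sum_{w=1}^Np_w,\qquad \Lambda_q=\sup_{x\ne0,\ |S|\le q}\ \frac{\sum_{w\in S}p_w(x)}{P(x)},\qquad\text{with }\tfrac00:=1 .$$
For the sign rule, $\Lambda_q<1/2$ is exactly Assumption 6 of [13]. The *descent margin* $1-2\Lambda_q$ multiplies the gradient term in the descent inequality (6) of Appendix B.

### 2.3 Main Results: Lower Bound and Matching Dictionaries

The first result reduces tolerance to geometry. It extends a criterion given in [7] for signed mean estimation, and its second part follows the argument of [13].

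**Theorem 2.1 (Influence decides convergence).**

1. A directional rule that tolerates $q$ adversaries has $\Lambda_q\le1/2$. Moreover, if $P$ is a norm and $\Lambda_q>1/2$, then some attack by at most $q$ workers forces $\|x_n\|_2\to\infty$ almost surely, whatever the starting point and the honest reports.
2. The sign rule and the normalized rule tolerate $q$ adversaries whenever $\Lambda_q<1/2$.

For $\rho\in[0,1]$ and $r\in[0,1)$, let
$$\Psi(\rho,r)=\rho+\sqrt{\rho(1-\rho)\,\frac r{1-r}} .$$
Squaring and using $4\rho(1-\rho)=1-(1-2\rho)^2$ shows that
$$\Psi(\rho,r)\le\tfrac12\iff 1-2\rho\ge\sqrt r, \tag{1}$$
and likewise with both inequalities strict.

**Theorem 2.2 (Universal lower bound).** Let $m<d\le Nm$ and $0\le q\le N$. Let $p_1,\dots,p_N$ be any seminorms of rank at most $m$ on $\mathbb R^d$. Set
$$r=\frac{d-m}{Nm},\qquad \rho=\frac{q-\sqrt{18\,q\log(8d/m)}}{N}.$$
If $\rho>0$, then
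$$\Lambda_q\ge\min\{1,\Psi(\rho,r)\}. \tag{2}$$
Whatever the sign of $\rho$, every directional rule of size $m$ that tolerates $q$ adversaries satisfies
$$N-2q\ \ge\ \sqrt{N\Big(\frac dm-1\Big)}-9\sqrt{q\log\frac{8d}m}. \tag{3}$$

**Remark 2.3.** The attack in Theorem 2.1 does not depend on the honest reports, so it also works with stale or zeroth-order feedback. Theorem 2.2 applies to static decoding as well. For arbitrary norms $\|\cdot\|_{(w)}$, the decoder $\arg\min_x\sum_w\|Y^{(w)}-A^{(w)\top}x\|_{(w)}$ corrects all errors in $q$ blocks exactly when $\Lambda_q<1/2$ for $p_w(x)=\|A^{(w)\top}x\|_{(w)}$. This is the usual null space criterion [6, 16]. Hence every such decoder obeys (3).

**Theorem 2.4 (Gaussian dictionaries).** Let the dictionaries have independent standard Gaussian entries. Put $\kappa=m-1$ for the normalized rule and $\kappa=2m/\pi$ for the sign rule. Let $t>0$, and suppose that
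$$\widehat R:=\frac{(\sqrt d+\sqrt N+t)^2}{N\kappa}<1 .$$
With probability at least $1-2e^{-t^2/4}$, we have $\Lambda_q\le\Psi(q/N,\widehat R)$ for every $q$. On this event, the rule tolerates every $q<N/2$ for which
$$\kappa>\frac{N(\sqrt d+\sqrt N+t)^2}{(N-2q)^2}. \tag{4}$$

**Remark 2.5.** For Euclidean blocks, the limiting threshold in Theorem 2.4 is due to Stojnic [15]. We give a short finite-size proof that covers both rules. Dictionaries satisfying the conclusion for the sign rule also satisfy the robustness assumption behind the zeroth-order and rate results of [13].

Let $m^*(N,d,q)$ be the least size of a directional rule that tolerates $q$ adversaries. Let $m^*_{\rm sign}(N,d,q)$ be the least size of a sign rule that does so.

**Theorem 2.6 (Square-root law).** Write $\Delta=N-2q$.

1. Suppose that $N,m\to\infty$ and $d/(Nm)\to R\in(0,1)$. The largest fraction of adversaries tolerated by a directional rule of size $m$ tends to $(1-\sqrt R)/2$. If also $q/N\to\rho\in(0,1)$, the infimum of $\Lambda_q$ over these rules tends to $\min\{1,\Psi(\rho,R)\}$.
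2. If $N/d\to0$ and $\Delta/\sqrt N\to\infty$, then
$$m^*=(1+o(1))\frac{Nd}{\Delta^2},\qquad m^*\le m^*_{\rm sign}\le\Big(\frac\pi2+o(1)\Big)\frac{Nd}{\Delta^2}.$$
3. There is an absolute constant $c>0$ such that, for all $d\ge1$ and $0\le q<N/2$,
$$c\,\min\Big\{d,\frac{N(N+d)}{\Delta^2}\Big\}\le m^*\le m^*_{\rm sign}\le\min\Big\{d,\frac{14N(N+d)}{\Delta^2}\Big\}.$$

**Remark 2.7.** Generic dictionaries of size $\lceil d/\Delta\rceil$ already determine the gradient from exact tables of which $q$ are corrupted. By part 2, acting on each worker's table separately costs a further factor $(1+o(1))N/\Delta$. This factor is unbounded as the adversarial fraction approaches one half.

## 3 Outline of Proofs of Main Results

This section explains the ideas. Complete proofs are in the appendices.

### 3.1 Proof of Theorem 2.2

We attach a vector $g(S)$ to every coalition $S\subseteq[N]$ and study the masses $M_k=\sum_{|S|=k}P(g(S))$.

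*Step 1 (A family of directions).* We expand $g$ in an orthogonal product basis of functions on the cube, indexed by sets $T\subseteq[N]$. The coefficient of $T$ is chosen in $\bigcap_{w\in T}\ker p_w$. As a result, adding $w$ to $S$ multiplies $p_w(g(S))$ by a prescribed factor, whatever the shape of $p_w$.

*Step 2 (Small influence forces growth).* With the right factor, double counting the edges of the cube gives $M_0\le M_1\le\dots\le M_q$.

*Step 3 (Low rank keeps the mass large).* The common kernel of the workers in $T$ has dimension at least $d-m|T|$. John's theorem converts this dimension count into a lower bound on $\sum_kM_k$.

*Step 4 (Localization).* Orthogonality shows that the levels far from $\rho N$ carry less than half of the mass. This contradicts Step 2.

The use of low-degree functions concentrated near a Hamming sphere resembles the linear programming bound for binary codes; see [12]. Here the functions are vector-valued, and the kernel constraints take the place of a degree bound.

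### 3.2 Proofs of Theorems 2.1, 2.4 and 2.6

*Step 1 (The attack).* A coalition with influence above $1/2$ freezes its tables at suitable values. One linear functional of $x_n$ then has positive drift regardless of the honest tables.

*Step 2 (Matching dictionaries).* Gordon's inequality shows that, for Gaussian dictionaries, the vector $(p_w(x))_w$ always makes an angle of at most $\arcsin\sqrt{\widehat R}$ with the all-ones vector. Cauchy–Schwarz then produces the same function $\Psi$ as in the lower bound.

*Step 3 (Many workers).* A Gaussian perturbation of a John contact point shows that $\Delta/N\ge2^{-13}/\sqrt m$ whenever $d\ge256m$. This supplies the term $N^2/\Delta^2$ in Theorem 2.6(3).

## 4 Numerical Illustration

The numbers below are evaluations of the formulas above; no simulation is involved.

**Table 2.** Limiting fractions of adversaries, rounded to three decimals.

| Rate $R$ | 0.01 | 0.10 | 0.25 | 0.50 |
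|---|---|---|---|---|
| Counting bound | 0.495 | 0.450 | 0.375 | 0.250 |
| Optimum over directional rules | 0.450 | 0.342 | 0.250 | 0.146 |
| Guaranteed for FAR-SIGN | 0.437 | 0.302 | 0.187 | 0.057 |

The experiment in [13] has $N=51$, $q=12$ and $m=d=79{,}510$. By Theorem 2.4 with $t=6$, the size $m=9{,}571$ suffices for FAR-SIGN and $m=6{,}094$ suffices for the normalized rule, each with probability above $0.999$. Gaussian directions are dense, so this saving in table size need not reduce running time. The lower bound (3) is informative only for larger $N$.

## 5 Conclusion and Future Work

The dictionaries of FAR-SIGN can be much smaller than $d$ when there are many more honest workers than adversarial ones. No choice of directions or nonlinearity, however, takes their size below $(1-o(1))Nd/(N-2q)^2$ in the regime of Theorem 2.6(2), and normalized steps attain this value.

We have not determined the optimal constant for the sign rule, which lies between $1$ and $\pi/2$. Our lower bound also does not cover methods that combine several workers' tables in one step, or whose step directions change over time. It would be useful to know how cheaply such methods can approach the counting bound.

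## References

[1] U. Ayaz, S. Dirksen and H. Rauhut. Uniform recovery of fusion frame structured sparse signals. arXiv:1407.7680, 2014.

[2] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, Cambridge University Press, 1997.

[3] P. Blanchard, E. M. El Mhamdi, R. Guerraoui and J. Stainer. Machine learning with adversaries: Byzantine tolerant gradient descent. *NeurIPS*, 2017.

[4] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[5] C. Dwork, F. McSherry and K. Talwar. The price of privacy and the limits of LP decoding. *STOC*, 2007.

[6] H. Fawzi, P. Tabuada and S. Diggavi. Secure estimation and control for cyber-physical systems under adversarial attacks. *IEEE Trans. Automat. Control* 59, 2014.

[7] S. Ganesh, A. Reiffers-Masson and G. Thoppe. Online learning with adversaries: a differential-inclusion analysis. arXiv:2304.01525, 2023.

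[8] Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50, 1985.

[9] F. John. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*, 1948.

[10] N. Linial and I. Novik. How neighborly can a centrally symmetric polytope be? *Discrete Comput. Geom.* 36, 2006.

[11] A. Montanari and K. Zhou. Overparametrized linear dimensionality reductions: from projection pursuit to two-layer neural networks. Preprint, 2022.

[12] M. Navon and A. Samorodnitsky. Linear programming bounds for codes via a covering argument. *Discrete Comput. Geom.* 41, 2009.

[13] A. K. Paul, N. Roy, N. Talagani, S. Ganesh, G. Thoppe and A. Reiffers-Masson. Adversary-robust learning from fully asynchronous directional derivative estimates. arXiv:2605.09337, 2026.

[14] H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 1971.

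[15] M. Stojnic. Block-length dependent thresholds in block-sparse compressed sensing. arXiv:0907.3679, 2009.

[16] M. Stojnic, F. Parvaresh and B. Hassibi. On the reconstruction of block-sparse signals with an optimal number of measurements. arXiv:0804.0041, 2008.

[17] Y.-R. Yang and W.-J. Li. Buffered asynchronous SGD for Byzantine learning. *J. Mach. Learn. Res.* 24, 2023.

## Appendix A. Math Preliminary

**Theorem A.1 (John [9]; see [2]).** For every norm $\|\cdot\|$ on $\mathbb R^d$, there are an inner product with Euclidean norm $|\cdot|$, vectors $z_j$ with $|z_j|=1$, and weights $c_j>0$ such that
$$|\langle z_j,x\rangle|\le\|x\|\le|x|\quad\text{for all }x,j,\qquad\quad \sum_jc_j\,z_j\otimes z_j=I .$$
In particular, $\|z_j\|=1$, $\sum_jc_j=d$, and $\sum_jc_j\langle z_j,Hz_j\rangle=\operatorname{tr}H$ for every linear map $H$.

**Theorem A.2 (Gordon [8]).** Let $(X_{ij})$ and $(X'_{ij})$ be finite centered Gaussian arrays with $\mathbb EX_{ij}X_{lk}\ge\mathbb EX'_{ij}X'_{lk}$ for all indices, and with equality when $i=l$. For all real numbers $\psi_{ij}$ and $c$,
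$$\mathbb P\Big(\min_i\max_j\,(X_{ij}+\psi_{ij})\ge c\Big)\ge\mathbb P\Big(\min_i\max_j\,(X'_{ij}+\psi_{ij})\ge c\Big).$$

Stochastic domination is preserved under almost sure limits. The statement therefore extends, through finite nets, to continuous processes and continuous $\psi$ on compact metric index sets.

**Theorem A.3 (Concentration; see [4]).** If $B\sim\mathrm{Bin}(N,\rho)$ and $u>0$, then
$$\mathbb P(|B-\rho N|\ge u)\le2\exp\Big(-\frac{u^2}{2(\rho N+u/3)}\Big).$$
If $G$ is a standard Gaussian vector and $F$ is $L$-Lipschitz, then $\operatorname{Var}F(G)\le L^2$ and $\mathbb P(F(G)>\mathbb EF(G)+t)\le e^{-t^2/(2L^2)}$ for $t>0$.

**Theorem A.4 (Robbins–Siegmund [14]).** Let $V_n,U_n,Z_n\ge0$ be adapted, with $\mathbb E[V_{n+1}\mid\mathcal F_n]\le V_n-U_n+Z_n$ and $\sum_nZ_n<\infty$ almost surely. Then, almost surely, $V_n$ has a finite limit and $\sum_nU_n<\infty$.

## Appendix B. Proof of the Convergence Criterion (Theorem 2.1)

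Write $\omega=1/(Nm)$. Uniform sampling gives
$$x_n=x_0+\omega\sum_{k<n}\alpha_k\sum_w\Phi_w\big(y_k^{(w)}\big)+\mathcal M_n, \tag{5}$$
where $\mathcal M_n$ is a mean-zero martingale with increments of size $O(\alpha_n)$. Since $\sum\alpha_n^2<\infty$, it converges almost surely and in $L^2$.

### B.1 Necessity

Suppose first that $P(v)=0$ for some $v\neq0$. Then $\sum_w\langle v,\Phi_w(y^{(w)})\rangle$ is a constant independent of the tables. Take $f(x)=\|x\|_2^2/2$ and $x_0=v$. If the constant is nonzero, (5) shows that $\langle v,x_n\rangle$ diverges. If it is zero, $\langle v,x_n\rangle$ converges to a random variable with mean $\|v\|_2^2>0$. In both cases $x_n$ fails to converge almost surely to $0$, even without adversaries.

Now let $P$ be a norm and let $\Lambda_q>1/2$. Choose $x$ and $S$ with $|S|\le q$ and $\sum_{w\in S}p_w(x)>\sum_{w\notin S}p_w(x)$. Define
$$h_w(v)=\sup_y\,\langle v,\Phi_w(y)\rangle,\qquad \Gamma(v)=\sum_{w\in S}h_w(v)-\sum_{w\notin S}h_w(-v).$$
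Since $h_w(x)+h_w(-x)=2p_w(x)$, we have $\Gamma(x)+\Gamma(-x)>0$. Pick $v\in\{x,-x\}$ with $\Gamma(v)>0$. There are then vectors $c^{(w)}\in\mathbb R^m$, for $w\in S$, such that
$$\gamma:=\sum_{w\in S}\langle v,\Phi_w(c^{(w)})\rangle-\sum_{w\notin S}h_w(-v)>0 .$$

Whenever $(w,i)$ is drawn with $w\in S$, let worker $w$ report
$$y_n^{(w)}(i)+\beta_n^{-1}\big(c^{(w)}(i)-y_n^{(w)}(i)\big).$$
This sets the table entry to $c^{(w)}(i)$. Almost surely every pair is eventually drawn, after which $y_n^{(w)}=c^{(w)}$ for all $w\in S$. Each honest worker satisfies $\langle v,\Phi_w(y_n^{(w)})\rangle\ge-h_w(-v)$. Thus $\sum_w\langle v,\Phi_w(y_n^{(w)})\rangle\ge\gamma$ for all large $n$, and (5) gives $\langle v,x_n\rangle\to\infty$. ∎

### B.2 Sufficiency

Below, $C$ denotes constants that do not depend on $n$. Bounded steps and smoothness give $\|\nabla f(x_{n+1})-\nabla f(x_n)\|_2\le C\alpha_n$.

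*Step 1 (Tracking).* For an honest worker $w$, let $e_n^{(w)}=y_n^{(w)}-A^{(w)\top}\nabla f(x_n)$. Fix a coordinate $i$, and write
$$e_n=e_n^{(w)}(i),\qquad \tilde e_n=y_{n+1}^{(w)}(i)-\langle a_i^{(w)},\nabla f(x_n)\rangle .$$
This entry is updated with probability $\omega$, and $(1-\beta_n)^2\le1-\beta_n$. Hence
$$\mathbb E[\tilde e_n^2\mid\mathcal F_n]\le(1-\omega\beta_n)e_n^2+C\beta_n^2 .$$
Since $|e_{n+1}-\tilde e_n|\le C\alpha_n$, Young's inequality gives $e_{n+1}^2\le(1+\omega\beta_n/2)\tilde e_n^2+C\alpha_n^2/\beta_n$. Therefore
$$\mathbb Ee_{n+1}^2\le(1-\omega\beta_n/2)\,\mathbb Ee_n^2+C(\beta_n^2+\alpha_n^2/\beta_n).$$
Summing gives $\sum\beta_n\mathbb Ee_n^2<\infty$. By Cauchy–Schwarz and $\sum\alpha_n^2/\beta_n<\infty$, we get $\sum\alpha_n\mathbb E|e_n|<\infty$.

*Step 2 (Descent).* Let $\|\cdot\|$ be the $\ell_1$ norm for the sign rule and the $\ell_2$ norm for the normalized rule. In both cases $\Phi_w(y)=-A^{(w)}J(y)$, where $\langle y,J(y)\rangle=\|y\|$ and $|\langle u,J(y)\rangle|\le\|u\|$ for all $u$. It follows that $\langle u,J(y)\rangle\ge\|u\|-2\|u-y\|$.

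Take $u=A^{(w)\top}\nabla f(x_n)$. Use the last inequality for honest workers, and $\langle u,J(y)\rangle\ge-\|u\|$ for adversaries. Smoothness then gives
$$\mathbb E[f(x_{n+1})\mid\mathcal F_n]\le f(x_n)-\omega\alpha_n(1-2\Lambda_q)P(\nabla f(x_n))+2\omega\alpha_n\sum_{w\text{ honest}}\|e_n^{(w)}\|_1+C\alpha_n^2 . \tag{6}$$

*Step 3 (Convergence).* Put $G_n=\|\nabla f(x_n)\|_2$. Since $\Lambda_q<1/2$, the seminorm $P$ is a norm. Theorem A.4, applied to $f(x_n)-\min f$, shows that almost surely $f(x_n)$ converges and $\sum\alpha_nG_n<\infty$.

The bound $|G_{n+1}^2-G_n^2|\le C(\alpha_nG_n+\alpha_n^2)$ shows that $G_n$ converges. Its limit is $0$ because $\sum\alpha_n=\infty$. By coercivity $(x_n)$ is bounded, so it converges to the set $\{\nabla f=0\}$. ∎

## Appendix C. Proof of the Universal Lower Bound (Theorem 2.2)

Put $s=\sqrt{18\,q\log(8d/m)}$, so that $q=\rho N+s$. Assume that $\rho>0$, and suppose for a contradiction that
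$$\lambda:=\Lambda_q<\min\{1,\Psi(\rho,r)\}.$$
Since $\lambda<1$, the seminorm $P$ is a norm. Taking the $q$ largest terms of any sum $P(x)$ shows that $\lambda\ge q/N>\rho$. Define $\theta\in(0,1)$ by
$$\frac\theta{1-\theta}=\frac{(\lambda-\rho)^2}{\rho(1-\rho)} .$$
The inequality $\lambda<\Psi(\rho,r)$ says that $\theta<r$.

Throughout this appendix, $\mathbb R^d$ carries the inner product that Theorem A.1 provides for the norm $P$.

### C.1 An Orthogonal System on the Cube

Define three functions on $\{0,1\}$, listed by their values at $0$ and $1$:
$$\nu=(1-\rho,\ \rho),\qquad u_0=(1-\theta)\cdot(1-\lambda,\ \lambda),\qquad u_1=\nu-u_0 .$$
The values of $u_0$ sum to $1-\theta$, and those of $u_1$ sum to $\theta$.

Write $[u,v]=\sum_{j\in\{0,1\}}u(j)v(j)/\nu(j)$. Since
$$\frac{(1-\lambda)^2}{1-\rho}+\frac{\lambda^2}\rho=1+\frac{(\lambda-\rho)^2}{\rho(1-\rho)}=\frac1{1-\theta},$$
we have $[u_0,u_0]=1-\theta$. Also $[u_0,\nu]=1-\theta$ and $[\nu,\nu]=1$. Consequently $[u_0,u_1]=0$ and $[u_1,u_1]=\theta$.

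For $S,T\subseteq[N]$, put
$$U_T(S)=\prod_{w\in T}u_1(\mathbf 1_{w\in S})\prod_{w\notin T}u_0(\mathbf 1_{w\in S}),$$
$$\nu_S=\rho^{|S|}(1-\rho)^{N-|S|},\qquad \pi_T=\theta^{|T|}(1-\theta)^{N-|T|}.$$
Taking products of the one-coordinate identities gives
$$\sum_SU_T(S)=\pi_T,\qquad \sum_S\frac{U_T(S)\,U_{T'}(S)}{\nu_S}=\pi_T\,\mathbf 1_{T=T'} . \tag{7}$$

### C.2 The Family of Directions

Let $\Pi_T$ be the orthogonal projection onto $\bigcap_{w\in T}\ker p_w$, with $\Pi_\emptyset=I$. Let $H=\sum_T\pi_T\Pi_T$. The rank assumption gives $\operatorname{tr}\Pi_T\ge d-m|T|$. Since $\sum_T\pi_T|T|=N\theta$,
$$\operatorname{tr}H\ge d-mN\theta>d-mNr=m .$$
By Theorem A.1, one of the vectors $z_j$, which we call $z$, satisfies
$$b:=\langle z,Hz\rangle\ge\frac{\operatorname{tr}H}d>\frac md . \tag{8}$$
Define
$$g(S)=\sum_TU_T(S)\,\Pi_Tz,\qquad M_k=\sum_{|S|=k}P(g(S)).$$

**Lemma C.1 (Growth).** We have $M_0\le M_1\le\dots\le M_q$.

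*Proof.* Fix $S$ and $w\notin S$. The terms of $g$ with $w\in T$ lie in $\ker p_w$, so they do not affect the value of $p_w$. The terms with $w\notin T$ satisfy $(1-\lambda)U_T(S\cup\{w\})=\lambda U_T(S)$. Hence
$$(1-\lambda)\,p_w\big(g(S\cup\{w\})\big)=\lambda\,p_w\big(g(S)\big). \tag{9}$$
For $0\le k<q$, we obtain
$$\begin{aligned}
\lambda(1-\lambda)M_k&\le\lambda\sum_{|S|=k}\ \sum_{w\notin S}p_w(g(S))\\
&=(1-\lambda)\sum_{|S'|=k+1}\ \sum_{w\in S'}p_w(g(S'))\\
&\le\lambda(1-\lambda)M_{k+1}.
\end{aligned}$$
Both inequalities use the definition of $\lambda=\Lambda_q$. The equality is (9), summed under the bijection $(S,w)\mapsto(S\cup\{w\},w)$. Since $0<\lambda<1$, the claim follows. ∎

**Lemma C.2 (Localization).** Let $B\sim\mathrm{Bin}(N,\rho)$. For every $K\subseteq\{0,\dots,N\}$,
$$\sum_{k=0}^NM_k\ge b,\qquad \sum_{k\in K}M_k\le\sqrt{b\ \mathbb P(B\in K)} .$$

*Proof.* The first identity in (7) gives $\sum_Sg(S)=Hz$. Since $P(x)\ge\langle z,x\rangle$ for every $x$, we get $\sum_SP(g(S))\ge\langle z,Hz\rangle=b$.

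The second identity in (7) gives
$$\sum_S\frac{|g(S)|^2}{\nu_S}=\sum_T\pi_T|\Pi_Tz|^2=\langle z,Hz\rangle=b .$$
Using $P\le|\cdot|$ and Cauchy–Schwarz,
$$\sum_{k\in K}M_k\le\sum_{|S|\in K}|g(S)|\le\sqrt b\,\Big(\sum_{|S|\in K}\nu_S\Big)^{1/2}.\qquad∎$$

### C.3 Completion of the Proof

Let $K$ be the set of levels $k\in\{0,\dots,N\}$ with $|k-\rho N|\ge s/3$. Since $\rho N+s/9\le q$, Theorem A.3 gives
$$\mathbb P(B\in K)\le2\exp\Big(-\frac{s^2}{18q}\Big)=\frac m{4d}.$$

The levels outside $K$ lie in an interval of length $2s/3$, so there are at most $\lfloor2s/3\rfloor+1$ of them. The interval $[\rho N+s/3,\,q]$ has length $2s/3$ and an integer endpoint, so it contains exactly $\lfloor2s/3\rfloor+1$ levels. These belong to $K$, are at most $q$, and exceed every level outside $K$.

Lemma C.1 therefore gives $\sum_{k\notin K}M_k\le\sum_{k\in K}M_k$. By Lemma C.2,
$$b\le2\sum_{k\in K}M_k\le2\sqrt{\frac{bm}{4d}} .$$
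Thus $b\le m/d$, which contradicts (8). This proves (2).

Finally, suppose that a rule tolerates $q$ adversaries. Then $\Lambda_q\le1/2$ by Theorem 2.1. If $\rho>0$, then (2) and (1) give $1-2\rho\ge\sqrt r$. If $\rho\le0$, the same inequality holds because $r<1$. Multiplying by $N$ gives
$$N-2q+2s\ge\sqrt{N(d/m-1)},$$
and (3) follows from $2\sqrt{18}<9$. ∎

## Appendix D. Proof of the Bound for Gaussian Dictionaries (Theorem 2.4)

The next lemma is a standard type of consequence of Gordon's inequality; see [15, 11] for related uses.

**Lemma D.1.** Let $\mathbf A$ be a $k\times d$ standard Gaussian matrix, let $u$ be a standard Gaussian vector in $\mathbb R^k$, and let $F:\mathbb R^k\to\mathbb R$ be $1$-Lipschitz. For $t>0$,
$$\mathbb P\Big(\max_{\|x\|_2=1}F(\mathbf Ax)>\mathbb EF(u)+\sqrt d+t\Big)\le2e^{-t^2/4}.$$

*Proof.* Let $h\in\mathbb R^d$ and $\gamma\in\mathbb R$ be standard Gaussian, with $\mathbf A,u,h,\gamma$ independent. For unit vectors $x\in\mathbb R^d$ and $v\in\mathbb R^k$, and for $y\in\mathbb R^k$ with $\|y\|_2\le L$, put
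$$X_{(x,y),v}=\langle v,\mathbf Ax\rangle+\gamma,\qquad X'_{(x,y),v}=\langle v,u\rangle+\langle h,x\rangle,\qquad \psi_{(x,y),v}=-\langle v,y\rangle-F(y).$$
The covariance of $X$ minus that of $X'$ equals $(1-\langle x,x'\rangle)(1-\langle v,v'\rangle)$. This is nonnegative and vanishes when $x=x'$, so Theorem A.2 applies.

Let $Z=\max_{\|x\|_2=1}F(\mathbf Ax)$. The Lipschitz property gives $\|a-y\|_2-F(y)\ge-F(a)$, with equality at $y=a$. Hence $\min_{x,y}\max_v(X+\psi)$ decreases to $\gamma-Z$ as $L\to\infty$. For every $L$,
$$\min_{x,y}\max_v\,(X'+\psi)\ge-F(u)-\|h\|_2 .$$
Therefore $\mathbb P(Z-\gamma>c)\le\mathbb P(F(u)+\|h\|_2>c)$ for every $c$. By independence, the left side is at least $\frac12\mathbb P(Z>c)$.

The function $F(u)+\|h\|_2$ is $\sqrt2$-Lipschitz in $(u,h)$, and its mean is at most $\mathbb EF(u)+\sqrt d$. Theorem A.3 finishes the proof. ∎

*Proof of Theorem 2.4.* On $\mathbb R^m$, let $\|\cdot\|=\|\cdot\|_2$ for the normalized rule and $\|\cdot\|=\|\cdot\|_1/\sqrt m$ for the sign rule. The rescaling does not change $\Lambda_q$, and both norms are $1$-Lipschitz.

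Let $\mu=\mathbb E\|G\|$ for a standard Gaussian $G\in\mathbb R^m$. For the sign rule, $\mu^2=2m/\pi$. For the normalized rule, $\mu^2=m-\operatorname{Var}\|G\|_2\ge m-1$. In both cases $\mu^2\ge\kappa$.

On $(\mathbb R^m)^N$, define
$$F(y)=\Big(\sum_w(\|y_w\|-\mu)^2\Big)^{1/2}.$$
This function is $1$-Lipschitz, and $\mathbb EF(u)\le\sqrt N$ by the variance bound in Theorem A.3. Apply Lemma D.1 to the matrix obtained by stacking the $A^{(w)\top}$. With probability at least $1-2e^{-t^2/4}$, for every unit vector $x$, the vector $v=(\|A^{(w)\top}x\|)_{w\in[N]}$ satisfies
$$\|v-\mu\mathbf 1\|_2\le\sqrt d+\sqrt N+t\le\sqrt{\widehat R}\ \|\mu\mathbf 1\|_2 .$$
Thus $v\ne0$, and the angle between $v$ and $\mathbf 1$ is at most $\arcsin\sqrt{\widehat R}$. Let $\bar v>0$ be the mean of the entries of $v$. Taking the tangent of this angle gives
$$\|v-\bar v\mathbf 1\|_2\le\sqrt N\,\bar v\,\sqrt{\widehat R/(1-\widehat R)}.$$

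For $|S|=q$ and $\rho=q/N$, we have $\|\mathbf 1_S-\rho\mathbf 1\|_2^2=N\rho(1-\rho)$. By Cauchy–Schwarz,
$$\sum_{w\in S}v_w=\rho N\bar v+\langle\mathbf 1_S-\rho\mathbf 1,\ v-\bar v\mathbf 1\rangle\le N\bar v\ \Psi(\rho,\widehat R).$$
The entries of $v$ are nonnegative, so the bound also holds for smaller sets. Hence $\Lambda_q\le\Psi(q/N,\widehat R)$.

For $q<N/2$, condition (4) says that $1-2q/N>\sqrt{\widehat R}$. By (1) this gives $\Lambda_q<1/2$, and Theorem 2.1 applies. ∎

## Appendix E. Proof of the Square-Root Law (Theorem 2.6)

### E.1 A Bound That Does Not Depend on the Number of Workers

**Lemma E.1.** Let $p_1,\dots,p_N$ be seminorms of rank at most $m$ on $\mathbb R^d$, where $d\ge256m$. If $q<N/2$ and $\Lambda_q\le1/2$, then $\delta:=1-2q/N$ satisfies $\delta\ge2^{-13}/\sqrt m$.

*Proof.* We may assume that $\delta\le1/2$, so that $q\ge N/4$. Put $\|x\|=P(x)/N$, which is a norm, and $E_w(x)=p_w(x)-\|x\|$.

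*Step 1 (Most seminorms are close to their mean).* Fix $x$. Let $S$ index the $q$ largest values $p_w(x)$, and let $t$ be the smallest of these $q$ values. Then
$$\sum_w|p_w(x)-t|=\sum_{w\in S}p_w(x)-\sum_{w\notin S}p_w(x)+(N-2q)t\le\delta Nt .$$
In particular, $\big|\|x\|-t\big|\le\delta t$. Also $qt\le N\|x\|/2$, so $t\le2\|x\|$. Therefore
$$\frac1N\sum_w|E_w(x)|\le2\delta t\le4\delta\|x\|. \tag{10}$$

*Step 2 (Two points that one worker cannot distinguish).* Apply Theorem A.1 to $\|\cdot\|$, and use the resulting inner product. Draw three independent objects:

* a vector $z$, equal to $z_j$ with probability $c_j/d$;
* a uniformly random worker $w$;
* a centered Gaussian vector $\xi$ with covariance $I/(256d)$.

Let $Q_w$ be the orthogonal projection onto $(\ker p_w)^\perp$. Then $\mathbb E|Q_wz|^2\le m/d\le1/256$ and $\mathbb E|\xi|^2=1/256$. By Markov's inequality, the event $\mathcal E=\{|\xi|\le1/4,\ |Q_wz|\le1/4\}$ has probability at least $7/8$.

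Set $h=1/(32\sqrt m)$ and
$$v=z+\xi,\qquad v'=v+hz,\qquad v''=v+hQ_wz .$$
Since $v'-v''\in\ker p_w$, we have $p_w(v')=p_w(v'')$. On $\mathcal E$, we have $\|v\|\ge3/4$. Writing $v'=(1+h)v-h\xi$, we obtain on $\mathcal E$ that
$$\|v'\|\ge\|v\|+h/2,\qquad \|v''\|\le\|v\|+h/4 .$$
Hence $E_w(v'')-E_w(v')\ge h/4$ on $\mathcal E$, and
$$\tfrac78\le\mathbb P\big(|E_w(v')|\ge h/8\big)+\mathbb P\big(|E_w(v'')|\ge h/8\big). \tag{11}$$

*Step 3 (Change of measure).* The vectors $v$ and $v'$ are independent of $w$, and each has expected norm at most $2$. By (10) and Markov's inequality, each of the events $\{|E_w(v)|\ge h/8\}$ and $\{|E_w(v')|\ge h/8\}$ has probability at most $64\delta/h$.

Given $(w,z)$, the vectors $v$ and $v''$ are Gaussian with covariance $I/(256d)$, and their means differ by $hQ_wz$. By Pinsker's inequality, their total variation distance is at most $8\sqrt d\,h\,|Q_wz|$. The expectation of this bound is at most $8h\sqrt m=1/4$.

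Now (11) gives $7/8\le128\delta/h+1/4$. Hence $\delta\ge h/256=2^{-13}/\sqrt m$. ∎

### E.2 Proof of Theorem 2.6

We use Theorem 2.4 with $t=2$, for which the success probability $1-2/e$ is positive. We also use that a tolerant rule has $Nm\ge d$, because $P$ must be a norm.

*Part 1.* We have $r\to R$, and $\widehat R\to R$ for the normalized rule. Also $\sqrt{q\log(8d/m)}\le\sqrt{N\log(8N)}=o(N)$. Inequality (3) forces $\Delta/N\ge\sqrt R-o(1)$, while (4) holds as soon as $\Delta/N>\sqrt{\widehat R}$. This proves the first statement. The second follows from (2), Theorem 2.4, the trivial bound $\Lambda_q\le1$, and the continuity of $\Psi$.

*Part 2.* Here $(\sqrt d+\sqrt N+2)^2=(1+o(1))d$ and $Nd/\Delta^2\ge d/N\to\infty$. Thus (4) gives both upper bounds.

For the lower bound, let $D=d/m^*$. If $D>1$, then (3) and $q<N/2$ give
$$\frac\Delta{\sqrt N}\ge\sqrt{D-1}-7\sqrt{\log(8D)}. \tag{12}$$
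There is nothing to prove when $D\le\Delta^2/N$. Along any subsequence with $D>\Delta^2/N$, we have $D\to\infty$, and (12) gives $\Delta^2/N\ge(1-o(1))D$. Hence $m^*\ge(1-o(1))Nd/\Delta^2$.

*Part 3.* Identity dictionaries have $\Lambda_q=q/N<1/2$, so $m^*_{\rm sign}\le d$. Next, $(\sqrt d+\sqrt N+2)^2\le8(N+d)$. Thus (4) holds for the sign rule with
$$m=\Big\lfloor\frac{4\pi N(N+d)}{\Delta^2}\Big\rfloor+1\le\frac{14N(N+d)}{\Delta^2}.$$

For the lower bound, again let $D=d/m^*$. Fix an absolute constant $D_0\ge256$ such that the right side of (12) is at least $\sqrt D/2$ for all $D\ge D_0$. If $D<D_0$, then $m^*>d/D_0$. Otherwise (12) gives
$$m^*\ge\frac{Nd}{4\Delta^2},$$
while Theorem 2.1 and Lemma E.1 give
$$m^*\ge\frac{2^{-26}N^2}{\Delta^2}.$$
Averaging these two bounds proves the claim with $c=\min\{1/D_0,\,2^{-27}\}$. ∎
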